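# Exact Computation with Sparse Transformers: Universality and a Sharp Depth Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax Transformer with fixed weights and bounded positional encodings loses its sensitivity to individual tokens as the input grows. We show that replacing softmax by $\alpha$-entmax removes this limitation, and we determine the cost in depth. We work in real arithmetic, with one set of weights for all lengths. For every $\alpha>1$, a Transformer with entmax attention and entmax outputs can reproduce the exact distribution over runs of any probabilistic Turing machine. It uses one token per step, after $n$ filler tokens on inputs of length $n$, and needs no positional encoding, normalization, or temperature scaling. If either the attention or the output layer uses softmax, no polynomial-overhead simulation succeeds with probability $2/3$. Without intermediate tokens, a model with sparse outputs and layer parameters $\alpha_1,\dots,\alpha_L$ can decide MAJORITY with probability one at every length if and only if $\sum_{\ell\ge2}(\alpha_\ell-1)\ge1$. For a common $\alpha$, the minimum depth is therefore exactly $\lceil\alpha/(\alpha-1)\rceil$. The lower bound follows from a sharp sensitivity theorem that holds for all bounded positional encodings.

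## 1 Introduction

Many sequence tasks have one correct output, or a few, and all other strings are wrong. Peters et al. (2019) built models suited to such tasks by using **$\alpha$-entmax** in place of softmax, in both the attention and the output layer. Their inflection models often put all probability on a handful of strings, which makes beam search exact. They suggested self-attention as the next application.

However, those experiments concern short words, and long inputs meet a known obstacle. In a softmax Transformer with fixed weights, changing one of $n$ tokens changes the final state by $O(1/n)$ (Hahn, 2020). Yang et al. (2024) list the known remedies for soft attention: a temperature that depends on $n$, parameters that depend on $n$, non-Lipschitz normalization, and unbounded positional encodings.

Sparsity is not an obvious remedy. Entmax gives a token all the weight only when its score leads by a constant. Bounded queries and keys of fixed dimension cannot provide such a lead for each of $n$ positions. Can one sparse model nevertheless be exact at every length? And what does the value of $\alpha$ determine?

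We answer both questions. The starting point is that entmax acts as an **amplifier**: near the uniform distribution on $n$ positions, a score difference $u$ moves about $n^{\alpha-1}u$ of the mass. A head can thus retrieve a token with a tiny weight, while giving exactly zero weight to its competitors, and later layers can restore the result to a full bit.

Our contributions are the following.

- **Exact generation.** For every $\alpha>1$, sparse Transformers with fixed weights simulate probabilistic Turing machines exactly, with linear overhead (Theorem 2). Polynomial overhead requires sparsity in both the attention and the output (Proposition 2). Given a position-parity bit, sparse Transformers also represent reversal, parity, and all deterministic finite-state language models with solvable transition monoid, without intermediate tokens (Theorem 1).
- **An exact depth law.** Deciding MAJORITY in one step, with a constant advantage at every length, takes exactly $\lceil\alpha/(\alpha-1)\rceil$ layers. This is two for sparsemax, three for 1.5-entmax, and four for $\alpha=4/3$. We also settle the case where $\alpha$ varies between layers (Theorem 3).
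- **A sensitivity theorem.** On all but a superpolynomially small fraction of binary inputs, the total sensitivity of an $L$-layer model is at most $n^{(L-1)(\alpha-1)+\eta}$, for every $\eta>0$ (Theorem 4). The exponent is optimal whenever $(L-1)(\alpha-1)\le1$.

These results concern the distributions that a model can represent. We make no claim about what training finds.

## 2 Background

**Notation.** We write $[a]_+=\max\{a,0\}$, and $\triangle^N$ for the probability simplex. The constants $c,C>0$ may depend on the model, but never on the input or its length.

**The entmax mapping.** For $\alpha=1$, entmax is softmax. For $\alpha>1$, put $\beta=\alpha-1$. After absorbing a factor $\beta$ into the scores $z$, the mapping is

$$p_j=[z_j-\tau]_+^{1/\beta},$$

where $\tau$ makes the weights sum to one (Peters et al., 2019, Lemma 2). The case $\alpha=2$ is sparsemax (Martins and Astudillo, 2016). Four facts follow from this formula.

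- **(E1)** If $p_j>0$, then $p_j^\beta-p_k^\beta\le z_j-z_k$, with equality if $p_k>0$.
- **(E2)** If $z_j\le\max_kz_k-1$, then $p_j=0$. In particular, scores in $\{0,-1\}$ give the uniform distribution on the positions with score $0$, provided there are any.
- **(E3)** Every $p\in\triangle^N$ is attained, by $z_j=p_j^\beta$.
- **(E4)** If each score moves by at most $\delta\le1$, so does $\tau$. Hence $p$ moves by at most $CN\delta^{\min\{1,1/\beta\}}$ in $\ell_1$ norm.

**Fixed Transformers.** The model reads $w_0w_1w_2\cdots$, where $w_0={\vdash}$ is a start symbol that occurs nowhere else. The state $h_i^0$ is a token embedding plus a positional encoding $\pi_i$, with $\sup_i\|\pi_i\|<\infty$.

A head in layer $\ell$ has affine query, key, and value maps. It applies $\alpha_\ell$-entmax to the scores $z_{ij}=\langle Q h_i^{\ell-1},K h_j^{\ell-1}\rangle$, $0\le j\le i$, and returns the weighted sum of the values. The outputs of the heads are added to $h_i^{\ell-1}$, and a position-wise ReLU network produces $h_i^\ell$. The next token is drawn from the $\gamma$-entmax of an affine function of $h_i^L$. Generation ends at a stop symbol.

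We call the model **fixed** because its depth, width, and weights do not depend on the length. Its states are bounded by a constant.

**Features.** A feature is a coordinate of the state. Our constructions keep every feature once it is computed. A ReLU network can evaluate any function of finitely many Boolean features. It can also multiply a feature $\xi\in[-C,C]$ by a Boolean feature $e$, since

$$e\xi=[\xi+C-2C(1-e)]_+-Ce.$$

We use this to set computed features to zero at position $0$.

## 3 Exact Operations from Sparse Attention

Throughout this section, $\alpha>1$. A quantity at position $i\ge1$ is a **scale** if it is at least $(i+1)^{-K}$, for a constant $K$ independent of the input and of $i$.

### 3.1 The entmax mapping as an amplifier

The entmax Jacobian is determined by the vector with entries $p_j^{2-\alpha}$ on the support (Peters et al., 2019, Proposition 1). At the uniform distribution on $N$ positions, these entries sum to $N^{\beta}$. The next lemma realizes this gain.

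**Lemma 1 (Amplification).** *Let $A_0,A_1$ be disjoint sets of positions, let $N=|A_0|+|A_1|$, and let $u\in[0,1]$. Give score $u$ to $A_1$, score $0$ to $A_0$, and score $-1$ to all other positions. Let $m(u)$ be the total weight on $A_1$, and put $\Delta=m(u)-m(0)$. Then $\Delta\ge0$. If $|A_0|,|A_1|\ge\kappa N>0$, then*

$$\Delta\ge c\min\{1,N^\beta u\},\qquad c=c(\alpha,\kappa)>0.$$

*Proof.* If either set is empty, then $\Delta=0$. Otherwise (E2) removes all other positions. Let $a_1\ge1/N\ge a_0$ be the weights of single positions in $A_1$ and $A_0$. Then

$$\Delta=|A_1|(a_1-1/N)=|A_0|(1/N-a_0)\ge0.$$

Now assume the balance condition. If $\Delta\ge\kappa/2$, we are done. Otherwise $a_0,a_1\in[1/(2N),3/(2N)]$ and $a_1-a_0\le2\Delta/(\kappa N)$. By (E1),

$$u=a_1^\beta-a_0^\beta\le CN^{1-\beta}(a_1-a_0)\le C'N^{-\beta}\Delta.\qquad\square$$

If Boolean features mark the two sets, a layer with two heads performs the update

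$$u\leftarrow\min\{1,u+\Delta\}.\tag{1}$$

This update preserves zero and never decreases $u$. Call position $i$ **clocked** if $i\le3$, or if each set contains at least $i/12$ of the positions $1,\dots,i$.

**Corollary 1 (Zero test).** *Fix $K$. A constant number of layers turn a feature $u\in[0,1]$ into a feature that equals $0$ if $u=0$, and equals $1$ in each of these cases: (a) $u\ge1/7$; (b) $i$ is clocked and $u\ge(i+1)^{-K}$.*

*Proof.* Apply (1) $\lceil K/\beta\rceil$ times. In both cases the result is at least a constant $c>0$. For $i\le3$ this already holds before amplification. Return $\min\{1,u/c\}$. $\square$

### 3.2 Selection with small scores

By keeping almost all the mass on the start symbol, a head can separate positive scores from nonpositive ones, however small the gap.

**Lemma 2 (Selection).** *Give position $0$ score $1$, give a set $M\subseteq\{1,\dots,i\}$ a common score $\delta\in(0,1]$, and give all other positions nonpositive scores. Then the weights vanish outside $M\cup\{0\}$. If $M\ne\emptyset$, its positions have a common weight $\omega$ with*

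$$\min\Big\{(\delta/2)^{1/\beta},\frac{\delta}{2\alpha i}\Big\}\le\omega\le\frac{\delta}{\min\{1,\beta\}\,|M|}.$$

*In particular, $\omega$ is a scale whenever $\delta$ is.*

*Proof.* Since $p_0\le1$, we have $\tau\ge0$, which proves the first claim. If $M\neq\emptyset$ and $\omega=0$, then $p_0=1$ and $\tau=0<\delta$, a contradiction. So (E1) gives

$$\delta=\omega^\beta+1-(1-|M|\omega)^\beta.$$

Both bounds follow from $\min\{1,\beta\}s\le1-(1-s)^\beta\le\alpha s$ for $s\in[0,1]$. $\square$

### 3.3 Lookup by counters

An **integer feature** is an integer linear combination of Boolean features, possibly with a constant term. A **counter** has the form

$$f(i)=a(i)+\sum_{j=1}^ia'(j),$$

where $a,a'$ are integer features. Counters may increase or decrease. Our main tool sums over all positions at which one counter matches the current value of another.

**Proposition 1 (Exact lookup).** *Let $f,g$ be counters and $v$ an integer feature, all built from Boolean features that are already available. A constant number of further layers compute, at every $i\ge1$, the number $\omega_iS(i)$, where $\omega_i$ is a scale and*

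$$S(i)=\sum_{1\le j\le i:\ g(j)=f(i)}v(j).\tag{2}$$

*No positional encoding is needed.*

The proof is in Appendix A. Since $S(i)$ is an integer, Corollary 1 applied to $\min\{1,[\omega_iS(i)]_+\}$ gives the **exact bit** $\mathbf 1[S(i)>0]$ at every clocked position.

## 4 Exact Generation at Every Length

### 4.1 Direct generation

Define the **lookup predicates** as the smallest class of Boolean functions of the prefix $w_1\cdots w_i$ that

- contains the tests $w_i=a$;
- is closed under Boolean operations;
- contains $\mathbf 1[S(i)>0]$ whenever $f,g,v$ in (2) are built from lookup predicates.

**Theorem 1.** *Let $\alpha,\gamma>1$. Suppose that the next-token distribution of an autoregressive model is a function of finitely many lookup predicates. Then a fixed Transformer with $\alpha$-entmax attention, $\gamma$-entmax output, and the single positional feature $(-1)^i$ has exactly the same next-token distribution on every prefix.*

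*Proof.* Let $A_0,A_1$ be the even and odd positive positions. Every position $i\ge1$ is clocked, so Proposition 1 and Corollary 1 compute the predicates by induction on their definitions. Only finitely many next-token distributions occur, including the one at position $0$. A ReLU network maps the predicates and the start indicator to the logits given by (E3). $\square$

**Counting and temporal logic.** Taking $f=g=0$ compares counts. Taking $g(j)=j$ and $f(i)=i-1$ reads the previous position. For "$P$ since $Q$", let $f=g$ count the positions satisfying $Q\vee\neg P$, and take $v=Q$. Thus past-time temporal logic with counting is covered.

Modular counting is covered too. Suppose that $f$ sums increments in $\{0,\dots,k-1\}$, and let $0\le r<k$. Then $f(i)\equiv r\pmod k$ exactly when $k(j-1)+r=f(i)$ for some $1\le j\le i$. This includes PARITY.

**Copying and reversal.** On a prompt ${\vdash}x\#$, the length $n=|x|$ is available as a counter from position $n+1$ on. To reverse $x$, emit the symbol at position $2n+1-i$, and stop when this number is zero. To copy $x$, read position $i-n$, and stop on reading $\#$. In each case the correct string has probability one.

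**Finite-state models.** Consider a deterministic automaton with an arbitrary next-token distribution attached to each state. Assume that its transition monoid is solvable, meaning that all its subgroups are solvable. By the theorem of Krohn and Rhodes (1965), its state is a function of the state of a cascade of set/reset flip-flops and cyclic counters. Each component is driven by the current symbol and the previous states of earlier components. The operations above compute each component in turn, so Theorem 1 applies. All $n$-gram models are of this kind.

### 4.2 Probabilistic Turing machines

We consider machines with finitely many tapes. The input is on the first tape, with the head on its first symbol. The state and the scanned symbols determine a distribution over finitely many **moves**. A move records the new state, the symbols read and written, the head shifts, and possibly an output symbol.

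**Theorem 2.** *Let $\alpha,\gamma>1$, and let $\mathcal M$ be a probabilistic Turing machine. There is a fixed Transformer with $\alpha$-entmax attention, $\gamma$-entmax output, and no positional encoding that behaves as follows on every prompt ${\vdash}x\#$. It emits $|x|$ predetermined filler tokens, then one token for each move of a run, and then the stop symbol if the run halts. The generated run has exactly the distribution of a run of $\mathcal M$ on $x$. The number of layers depends only on $\alpha$.*

*Proof.* Let $n=|x|$, and let $t=i-n-1$ be the number of tokens generated so far. Filler and move tokens are distinct from input symbols.

*The clock.* Each filler or move token carries a tag bit. The first tag is $0$, and each later tag is the opposite of the preceding one. The tags mark $A_0$ and $A_1$. If $t\ge\max\{2,n/2\}$, each tag occurs at least $t/3$ times and $i\le4t$, so $i$ is clocked. In particular, every position with $t\ge n$ is clocked, since $n\le t\le1$ implies $i\le3$.

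*Ending the filler.* Uniform attention and a ReLU compute $u=[n-t]_+/(i+1)$. If $t\ge n$, then $u=0$. If $t<n$ and $t\le n/2$, then $u\ge1/7$. If $n/2<t<n$, then $t\ge2$, so $i$ is clocked, and $u\ge1/(i+1)$. Corollary 1 therefore computes $\mathbf 1[t<n]$ exactly.

*Reading the tapes.* Regard each input symbol as a move that writes on a blank cell of the first tape and shifts right. Each filler token shifts this head left without writing, and $\#$ does nothing. After $n$ fillers, the tapes are in the initial configuration of $\mathcal M$.

Fix a tape. Let $f(i)$ be the sum of its shifts through token $i$, and let $g(j)$ be $f(j)$ minus the shift of token $j$. Thus token $j$ acts on cell $g(j)$. For each nonblank symbol $a$, put

$$v_a(j)=\mathbf 1[\text{token }j\text{ writes }a]-\mathbf 1[\text{token }j\text{ overwrites }a].$$

With $v=v_a$, the sum (2) telescopes to $1$ if the scanned cell contains $a$, and to $0$ otherwise. The Boolean features in $f,g,v_a$ come directly from the token embeddings, so they are available even at positions that are not clocked. Proposition 1 and Corollary 1 give the scanned symbols exactly whenever $t\ge n$.

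*The output.* The current token, the bit $\mathbf 1[t<n]$, and, when $t\ge n$, the scanned symbols determine the required distribution. We multiply the scanned-symbol features by $\mathbf 1[t\ge n]$ and apply (E3).

Different tapes and symbols use parallel heads. All increments lie in $\{-1,0,1\}$, so the exponents of the scales, and hence the depth, depend only on $\alpha$. $\square$

**Exact beam search.** Suppose that $\mathcal M$ has at most $k$ runs on $x$, all finite. Then the model gives positive probability to at most $k$ strings, and a beam of width $k$ never discards a hypothesis. If $\mathcal M$ is deterministic, every prediction is one-hot, so the entmax loss is zero along the run at every length.

**Precision.** By (E4), a constant number of layers magnify rounding errors of size $\delta$ to at most $N^{O(1)}\delta^{c}$ on sequences of length $N$. Hence $O(\log N)$ bits give the final Boolean features within $1/4$. One more ReLU step rounds them exactly.

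### 4.3 Both kinds of sparsity are needed

Say that a model **copies within $T(n)$ tokens** if the following holds for some decoding map. For every $n$ and $x\in\{0,1\}^n$, with probability at least $2/3$, the model stops within $T(n)$ tokens of the prompt ${\vdash}x\#$, and the generated string decodes to $x$. Theorem 2 gives $T(n)=2n+O(1)$.

**Proposition 2.** *A fixed Transformer with softmax output cannot copy within any bound $T$. A fixed Transformer with softmax attention in every layer, and any $\gamma\ge1$, needs $T(n)\ge\exp(n^c)$ for large $n$.*

The proof uses standard tools and is in Appendix C. Consequently, fixed Transformers with parameters $(\alpha,\gamma)$ simulate all deterministic Turing machines with polynomial overhead and success probability $2/3$ **if and only if $\alpha>1$ and $\gamma>1$**.

## 5 Trading Sparsity for Depth

Every $\alpha>1$ gives universality, but the amplifier weakens as $\alpha$ approaches one. We now show that no other use of an entmax layer amplifies faster. Let the layers have parameters $\alpha_1,\dots,\alpha_L\ge1$, and define

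$$B=\sum_{\ell=2}^L(\alpha_\ell-1).$$

The first layer does not contribute to $B$. In the MAJORITY task, the prompt is ${\vdash}x\#$ with $x\in\{0,1\}^n$. The next token should be $1$ if $x$ has more ones than zeros, and $0$ otherwise.

**Theorem 3 (Depth law).**

1. *If $B\ge1$ and $\gamma>1$, some fixed Transformer with these parameters decides MAJORITY with probability one on every input. It has at most two heads per layer and no positional encoding.*
2. *If $B<1$, every fixed Transformer with these parameters, and any $\gamma\ge1$, has worst-case success probability at most $1/2+o(1)$ on inputs of length $n$.*

*For a common $\alpha>1$ and a sparse output layer, the minimum depth is therefore $\lceil\alpha/(\alpha-1)\rceil$.*

The second part rests on a general bound. Write $x^j$ for $x$ with bit $j$ flipped, and define the **total sensitivity** of a state $h$ by

$$s(h,x)=\sum_{j=1}^n\|h(x^j)-h(x)\|.$$

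An event holds **with overwhelming probability** if it fails with probability $O(n^{-K})$ for every $K$.

**Theorem 4 (Sensitivity).** *Take a fixed Transformer, and let $\eta>0$. For $x$ uniform in $\{0,1\}^n$, with overwhelming probability, all final states on the prompt ${\vdash}x\#$ satisfy*

$$s(h_i^L,x)\le n^{B+\eta}.$$

A Jacobian bound does not prove this. A flip can bring a token with zero weight into the support and give it all the mass. Indeed, one sparse layer computes OR, whose sensitivity at $0^n$ is $n$. Appendix B shows that inputs with too many such flips are superpolynomially rare.

*Proof of Theorem 3.* For the first part, the first layer uses uniform attention and a ReLU to compute $u=[n_1-n_0]_+/(n+2)$, where $n_a$ counts the symbol $a$. Each later layer with $\alpha_\ell>1$ applies (1), with $A_a$ the set of positions holding $a$. The other layers do nothing.

If $n_1\le n_0$, then $u$ stays zero. If $n_1>n_0$ and $n_0<n/4$, then $u\ge1/6$ from the start. In the remaining case, Lemma 1 applies with $\kappa=1/4$ and $N=n$. Initially $u\ge1/(3n)$, so the final value is at least $c\min\{1,n^{B-1}\}=c$.

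Thus, for a constant $c_0>0$, we end with $u=0$ or $u\ge c_0$ according to the answer. Give logit $1$ to the token $0$, logit $2u/c_0$ to the token $1$, and logit $0$ to all other tokens. By (E2), the prediction is one-hot and correct.

For the second part, choose $\eta<1-B$. The inputs with $\lfloor n/2\rfloor$ ones have probability $\Theta(n^{-1/2})$. For large $n$, one of them therefore satisfies the bound of Theorem 4. It has at least $n/2$ zeros, and flipping any of them changes the answer. One such flip changes the last state by at most $2n^{B+\eta-1}=o(1)$. The two output distributions are then $o(1)$ apart, although the correct answers differ. $\square$

For $B\le1$, the construction in the first part has total sensitivity at least $cn^B$ on all long inputs with $\lfloor n/2\rfloor$ ones. So the exponent in Theorem 4 cannot be lowered.

## 6 Related Work

**Sparse attention.** Correia et al. (2019) brought entmax to self-attention and learned $\alpha$ from data. The closest work to ours is by Vasylenko et al. (2025). They show that entmax weights need not disperse, and that certain pairs of long inputs keep distinct representations. They also propose a length-dependent scaling of the scores. Our constructions give exact general computation without such scaling, and Theorem 4 remains valid with polylogarithmic scaling (Appendix B). Svete and Cotterell (2024) represent $n$-gram models with sparsemax attention, using unbounded positional encodings and a non-bilinear score. Theorem 1 needs neither.

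**Universality.** Pérez et al. (2021) and Merrill and Sabharwal (2024) simulate Turing machines with hard attention, and Nowak et al. (2024) treat probabilistic machines. We follow this line of work in writing moves as tokens and recovering head positions as sums of shifts. For softmax, Jiang et al. (2025) use logarithmic score scaling, Heaviside units, and a relative positional encoding. Brösamle and Eckstein (2026) let the model depend on a bound on the context length. Yin and Gao (2026) feed back continuous hidden states. Yang et al. (2024) simulate temporal logic with counting by temperature scaling or unbounded encodings.

**Borrowed techniques.** Lookup with a parabolic score appears in Barceló et al. (2024). Kazemnejad et al. (2023) recover positions by attending uniformly to a start symbol. Liu et al. (2023) apply the Krohn–Rhodes theorem to Transformers whose parameters depend on the length.

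**Sensitivity.** The bound of Hahn (2020) for softmax was developed further by Chiang and Cholak (2022) and Hahn and Rofin (2024). Softmax models can decide sensitive functions by the sign of a vanishing logit (Chiang and Cholak, 2022; Kozachinskiy et al., 2026). This is consistent with our lower bounds, which concern the probability of the answer. Our proof charges each change of attention to one of the two inputs involved, as in the classical sensitivity bound for DNFs (Boppana, 1997). Gopalan et al. (2016) also use random walks to study moments of sensitivity.

## 7 Conclusion and Future Work

Sparse attention and sparse outputs together let a Transformer with fixed weights compute exactly at every length. Each is necessary for efficient universality in this model. The parameter $\alpha$ has a precise computational meaning: every layer after the first adds $\alpha-1$ to the attainable exponent of sensitivity, up to the maximum of one.

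Our constructions rely on exact ties between scores, and we do not know whether training approaches them. The depth law offers a simple experimental target, since it says that 1.5-entmax needs a third layer to remain confident on MAJORITY. The exact minimum depths for lookup and for universal simulation remain open.

# Supplementary Material

## A Exact lookup

A **code** of an integer $f$ is a vector $\mu(1,f,f^2)$, where $\mu$ is a scale. Given codes of $f$ and $g$ with scales $\mu$ and $\mu'$, the number $\mu\mu'(f-g)^2$ is bilinear in them, so it can serve as an attention score. Proposition 1 follows from two lemmas.

**Lemma 3 (Small scales).** *Fix $c,K>0$, and let $f(i)=\sum_{j=1}^ia'(j)$ for an integer feature $a'$. A constant number of layers compute a scale $\rho_i\le c(i+1)^{-K}$ together with $\rho_if(i)$.*

*Proof.* Uniform attention with values $\mathbf 1[j=0]$ computes $1/(i+1)$. A piecewise linear function of this number gives $\mathbf 1[i=1]$.

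Apply Lemma 2 with $M=\{1,\dots,i\}$ and values $(\mathbf 1[j=1],a'(j))$. From a scale $\delta\le1$, it produces $(\omega,\omega f(i))$, where $\omega\le C\delta/i$ is again a scale. Start from $\delta=1$, repeat $\lceil K\rceil$ times, and multiply the result by a small constant. $\square$

**Lemma 4 (Codes).** *For every counter $f$, a constant number of layers compute a code of $f(i)$ at every position $i\ge1$.*

We prove Lemma 4 after the proposition.

**Proof of Proposition 1.** Compute codes of $f$ and $g$, with scales $\mu_i$ and $\mu'_i$. For some $K$, we have $\mu_i\mu'_j\ge(i+1)^{-K}$ whenever $1\le j\le i$. Lemma 3 gives a scale $\delta_i\le(i+1)^{-K}$. Use score $1$ at position $0$, and

$$z_{ij}=\delta_i-\mu_i\mu'_j\big(f(i)-g(j)\big)^2\qquad(1\le j\le i).$$

Matching positions have score exactly $\delta_i$. The others have nonpositive scores. With values $v(j)$, and value zero at position $0$, Lemma 2 gives the output $\omega_iS(i)$. If no position matches, both the output and $S(i)$ are zero. $\square$

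**Proof of Lemma 4.** It suffices to treat $f(i)=\sum_{j=1}^ia'(j)$. Indeed, adding $a(i)$ transforms a code by one of finitely many linear maps, and Boolean features select the right one. Let $R\ge1$ be an integer bound on $|a'|$, and write $N=i+1$ and $f=f(i)$.

*Step 1: codes of positions.* Uniform attention over $1,\dots,i$, with values $\mathbf 1[j=1]$, computes $1/i$. Put $\lambda_i=1/(i(i+1))$. Then

$$\lambda_i(1,i,i^2)=\Big(\frac1i-\frac1{i+1},\ \frac1{i+1},\ 1-\frac1{i+1}\Big)$$

is an exact code of $i$.

*Step 2: an approximate code of $f$.* Consider a head with score $-s$ at position $0$ and score $0$ elsewhere. Let $W=W(s)$ be the common weight of positions $1,\dots,i$, and let $W_0=1-iW$.

Suppose that $|s|\le\theta N^{-\beta}$, with $\theta\le1/2$. The number $1/N$ lies between $W$ and $W_0$, and (E1) gives $|W^\beta-W_0^\beta|\le|s|$. Hence both weights are positive and equal $N^{-1}(1+O(\theta))$. By (E1) again,

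$$s=W^\beta-(1-iW)^\beta.$$

Between $W(0)=1/N$ and $W(s)$, the derivative of the right side with respect to $W$ is

$$\beta\big(W^{\beta-1}+i(1-iW)^{\beta-1}\big)=\beta N^{2-\beta}(1+O(\theta)).$$

The mean value theorem gives

$$W(s)-W(0)=\beta^{-1}N^{\beta-2}s\,(1+O(\theta)),\tag{3}$$

where the implied constant depends only on $\beta$.

Take $\theta=c/(RN)^2$ for a small constant $c$. Lemma 3 supplies a scale $\rho\le\theta N^{-\beta}/(RN)$, together with $\rho f$. Equation (3) applies to both $s=\rho$ and $s=\rho f$. Put

$$\chi=W(\rho)-W(0),\qquad y=W(\rho f)-W(0).$$

Then $\chi\le1$ is a scale, and $y=\chi f(1+O(\theta))$. Since $|f|\le RN$, a sufficiently small $c$ ensures that

$$yf=\chi(f^2+\epsilon),\qquad|\epsilon|\le1/4.$$

With values $(\mathbf 1[j=1],a'(j))$, the head returns $(W(s),W(s)f)$. Differences of three such heads therefore give $(\chi,\chi f,yf)$.

*Step 3: removing the error.* We use the approximate code to retrieve an exact one. For each $k\in\{-R,R\}$ and each integer $r\in[-R,R]$, use a head with score $1$ at position $0$ and scores

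$$\chi\lambda_j\Big(\tfrac12-(kj+r-f)^2-\epsilon\Big)\qquad(1\le j\le i).$$

This expression is bilinear in $(\chi,\chi f,yf)$ and the code of $j$. It is negative unless $kj+r=f$, which holds for at most one $j$. At such a $j$, it lies in $[\chi\lambda_i/4,1]$.

Take the values $\lambda_j(1,kj+r,(kj+r)^2)$, which are linear in the code of $j$. By Lemma 2, the head returns an exact code of $f$ if there is a match, and zero otherwise. Every integer in $[-Ri,Ri]$ equals $kj+r$ for some allowed $k,r$ and some $1\le j\le i$. The sum of the outputs of these heads is therefore an exact code of $f$. $\square$

## B Sensitivity of entmax Transformers

### B.1 Comparing two attention distributions

**Lemma 5.** *Let $p,p'$ be the $\alpha$-entmax of score vectors $z,z'$ with at most $N$ entries, and put $\delta_k=|z_k-z'_k|$. For every $\alpha\ge1$,*

$$\|p-p'\|_1\le2\sum_k(p_k+p'_k)\,\mathbf 1[\delta_k\ne0].\tag{4}$$

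*For $1\le\alpha\le2$,*

$$\|p-p'\|_1\le C\sum_k\Big(p_k+p'_k+\frac1N\Big)\min\{1,N^{\alpha-1}\delta_k\}.\tag{5}$$

*Proof.* Write $p_k=\varphi(z_k-\tau)$ and $p'_k=\varphi(z'_k-\tau')$, where $\varphi$ is $\exp$ or $[\cdot]_+^{1/\beta}$. By symmetry, assume $\tau'\le\tau$. Then $p'_k\ge\varphi(z_k-\tau-\delta_k)$. Also,

$$\|p-p'\|_1=2\sum_k[p_k-p'_k]_+.$$

The $k$th summand is at most $p_k$, and it vanishes if $\delta_k=0$. This proves (4).

For $\alpha\le2$, the function $\varphi$ is convex. So when $p_k>0$, the summand is also at most

$$\delta_k\varphi'(z_k-\tau)\le C\delta_kp_k^{2-\alpha}\le C\delta_kN^{\alpha-1}(p_k+1/N).$$

Combining the two bounds on the summand proves (5). $\square$

The terms involving $p'$ are the difficulty, because $p'$ depends on which bit was flipped. The next lemma controls them. Below, $\mathbb E_j$ averages over $j\in\{1,\dots,n\}$.

**Lemma 6.** *Let $q:\{0,1\}^n\to\triangle^N$, and let $\nu\in\triangle^N$. Let $d=(d_1,\dots,d_N)$ be pseudometrics on $\{0,1\}^n$ with values in $[0,1]$. Suppose that, for some $C_0\ge1$ and all $y,y'$,*

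$$\|q(y)-q(y')\|_1\le C_0\,\langle q(y)+q(y')+\nu,\ d(y,y')\rangle.\tag{6}$$

*Let $b\ge1/n$. Call $y$ good if $\mathbb E_jd_k(y,y^j)\le b$ for every $k$, and let $\varepsilon$ be the fraction of points that are not good. Then, for all $\eta,K>0$ and $n\ge n_0(\eta,K,C_0)$,*

$$\Pr_x\big[\mathbb E_j\|q(x^j)-q(x)\|_1>n^\eta b\big]\le n^{-K}+n^4\varepsilon.$$

We first deduce the theorem, and then prove the lemma.

### B.2 Proof of Theorem 4

States are bounded, so the claim is immediate if $B\ge1$. Assume $B<1$. Then $\alpha_\ell<2$ for all $\ell\ge2$.

Put $B_\ell=\sum_{r=2}^\ell(\alpha_r-1)$ and $N=n+2$. We show by induction on $\ell$ that, for every $\eta>0$, with overwhelming probability,

$$\max_is(h_i^\ell,x)\le n^{B_\ell+\eta}.$$

For $\ell=0$, each state depends on at most one bit, so the claim holds with $B_0=0$.

Fix a head of layer $\ell$ and a position $i$. Let $q(x)$ be its attention distribution, padded with zeros. Let $\nu$ be uniform on all $N$ positions, and put $d_k=0$ for masked positions. For the other positions, we distinguish two cases.

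- If $\ell=1$, take $d_k(y,y')=\mathbf 1[z_{ik}(y)\ne z_{ik}(y')]$. Then (4) gives (6). Each score depends on at most two bits, so every point is good for $b=2/n$.
- If $\ell\ge2$, take $d_k(y,y')=\min\{1,N^{\alpha_\ell-1}|z_{ik}(y)-z_{ik}(y')|\}$. Then (5) gives (6). The score is Lipschitz in the two bounded states. By induction, $x$ is good with overwhelming probability for $b=Cn^{B_\ell+\eta-1}$.

In both cases, Lemma 6 gives

$$\sum_j\|q(x^j)-q(x)\|_1\le Cn^{B_\ell+2\eta}$$

with overwhelming probability. The failure bound is uniform in $i$, so the inequality holds simultaneously for all positions and heads.

The output $o=\sum_kq_kv_k$ of the head satisfies

$$\|o(x^j)-o(x)\|\le C\|q(x^j)-q(x)\|_1+\sum_kq_k(x)\,\|v_k(x^j)-v_k(x)\|.$$

Summed over $j$, the last term is at most $C\max_ks(h_k^{\ell-1},x)$. The residual connection and the position-wise network cost only a constant factor. Since $\eta$ is arbitrary, the induction is complete. $\square$

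**Scope.** The proof only needs bounded values, Lipschitz position-wise maps, and scores that are $n^{o(1)}$-Lipschitz in the two states. It therefore also covers layer normalization with a positive stabilizer, rotary encodings, additive position biases, bidirectional attention, and polylogarithmic score scaling. The same is true of Theorem 3(2).

### B.3 Proof of Lemma 6

We show that a random walk from a very sensitive point keeps changing $q$ on each of many time scales. A walk from a uniform point almost never does so. Very sensitive points must therefore be rare.

**Reduction to one jump size.** Put $G=n^{\eta/4}$. Let $J_t(x)$ be the set of $j$ with $\|q(x^j)-q(x)\|_1\ge t$, and let $\sigma_t(x)=|J_t(x)|/n$. Summing over the $O(\log n)$ powers of two $t\in(1/(2n),1]$, we have

$$\mathbb E_j\|q(x^j)-q(x)\|_1\le\frac1n+2\sum_tt\,\sigma_t(x).$$

If the left side exceeds $n^\eta b$ and $n$ is large, then $t\sigma_t(x)\ge G^2b$ for some such $t$. In that case, call $x$ *$t$-bad*. We fix $t$ and bound the fraction of $t$-bad points. We may assume that one exists, so $t\ge G^2b$.

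Let $M$ be a large constant integer, chosen at the end. Set

$$r_0=\lceil t/(Gb)\rceil,\qquad \mathcal R=\{r_0,2r_0,\dots,2^{M-1}r_0\},\qquad T=2^Mr_0.$$

For every $t$-bad $x$ and every $r\in\mathcal R$,

$$r\sigma_t(x)\ge G,\qquad Tb/t\le2^{M+1}/G.\tag{7}$$

In particular, $T\le n$ for large $n$.

Define the pseudometric

$$D(y,y')=\min\{1,\|q(y)-q(y')\|_1/t\}.$$

Since $d_k\le1$, replacing $q(y')$ by $q(w)$ increases the inner product in (6) by at most $\|q(y')-q(w)\|_1$. Thus, for all $y,y',w$,

$$D(y,y')\le\frac{C_0}t\langle q(y)+q(w)+\nu,\ d(y,y')\rangle+C_0D(y',w).\tag{8}$$

**The walk.** Let $X_0,X_1,\dots$ be the walk that flips independent uniform coordinates $j_1,j_2,\dots$. Call $x$ *safe* if the walk from $x$ has probability at most $n^{-2}$ of visiting a point that is not good by time $n$. The uniform distribution is stationary. By Markov's inequality, the fraction of unsafe points is at most $n^2(n+1)\varepsilon$.

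Start from a safe, $t$-bad point $x$. Let $p$ be a random probability vector such that $j_{s+1}$ is independent of $(p,X_s)$. For $s<T$,

$$\mathbb E\langle p,d(X_s,X_{s+1})\rangle\le b+\Pr[X_s\text{ is not good}]\le2b.\tag{9}$$

For $s\ge1$, this remains true after conditioning on $j_1\in J_t(x)$. That event has probability at least $1/n$, so the conditional probability that $X_s$ is not good is at most $1/n\le b$.

**Step 1: the walk moves away from $x$.** Fix $r\in\mathcal R$. Write $\mathbb E^*$ for expectation conditioned on $j_1\in J_t(x)$. Under this conditioning, $D(x,X_1)=1$. The triangle inequality and (8), with $(y,y',w)=(X_1,X_r,x)$, give

$$1\le(1+C_0)D(x,X_r)+\frac{C_0}t\langle q(X_1)+q(x)+\nu,\ d(X_1,X_r)\rangle.$$

Bound $d(X_1,X_r)$ by the sum over the steps of the walk. By (9) and (7), the last term has expectation at most $6C_0rb/t=o(1)$. Hence

$$\mathbb E^*D(x,X_r)\ge\frac{1-o(1)}{2C_0}.$$

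To remove the conditioning, let $Z$ count the steps $j_1,\dots,j_r$ that lie in $J_t(x)$, and write $\sigma=\sigma_t(x)$. The endpoint $X_r$ is a symmetric function of these steps, so

$$\mathbb E^*D(x,X_r)=\mathbb E\Big[\frac Z{r\sigma}D(x,X_r)\Big].$$

Since $Z$ is binomial, $\mathbb E|Z/(r\sigma)-1|\le(r\sigma)^{-1/2}=o(1)$ by (7). For large $n$, we conclude that

$$\mathbb ED(x,X_r)\ge\frac1{3C_0}.\tag{10}$$

**Step 2: the walk keeps moving.** Let $Y$ be obtained from $x$ by applying only the flips $j_{r+1},\dots,j_{2r}$. It is independent of the first $r$ steps. Apply (8) with $(y,y',w)=(x,X_r,Y)$, and use (9) and (10). This gives

$$\frac1{3C_0}\le o(1)+C_0\,\mathbb ED(X_r,Y).$$

Flips commute, so $(X_r,X_{2r})$ and $(Y,X_{2r})$ have the same law. The triangle inequality then gives $\mathbb ED(X_r,Y)\le2\,\mathbb ED(X_r,X_{2r})$. For large $n$,

$$\mathbb ED(X_r,X_{2r})\ge c_1:=\frac1{8C_0^2}.$$

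The variable $V=\sum_{r\in\mathcal R}D(X_r,X_{2r})$ lies in $[0,M]$ and has mean at least $c_1M$. Therefore, for every safe, $t$-bad $x$,

$$\Pr[V\ge c_1M/2\mid X_0=x]\ge c_1/2.\tag{11}$$

**Step 3: a stationary walk rarely moves this much.** Now let $X_0$ be uniform. Define

$$F_s=\min\{1,\langle q(X_s)+\nu,\ d(X_s,X_{s+1})\rangle/t\},$$

and define $F'_s$ in the same way with $q(X_{s+1})$ in place of $q(X_s)$. The intervals $[r,2r)$, $r\in\mathcal R$, are disjoint. So the triangle inequality and (6) give

$$V\le\sum_{s<T}D(X_s,X_{s+1})\le C_0\sum_{s<T}(F_s+F'_s).$$

If $X_s$ is good, the mean of $F_s$ given the past is at most $2b/t$. Moreover, $G^F\le1+GF$ for $F\in[0,1]$. Conditioning one step at a time and using (7),

$$\mathbb E\,G^{\sum_{s<T}F_s\mathbf 1[X_s\text{ good}]}\le(1+2Gb/t)^T\le\exp(2^{M+2}).$$

The reversed walk has the same law. So the same bound holds for $\sum_{s<T}F'_s\mathbf 1[X_{s+1}\text{ good}]$.

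Except with probability $(n+1)\varepsilon$, all of $X_0,\dots,X_T$ are good. In that case, $V\ge c_1M/2$ forces one of the two sums to be at least $c_1M/(4C_0)$. Markov's inequality gives

$$\Pr[V\ge c_1M/2]\le(n+1)\varepsilon+2\exp(2^{M+2})\,G^{-c_1M/(4C_0)}.\tag{12}$$

By (11), the fraction of safe, $t$-bad points is at most $2/c_1$ times the right side of (12). Choose $M$ so that $\eta c_1M/(16C_0)\ge K+1$. Summing over the $O(\log n)$ values of $t$ and adding the unsafe points gives at most $n^{-K}+n^4\varepsilon$ for large $n$. $\square$

## C Dense models: proof of Proposition 2

**Softmax output.** The logits are bounded, so the stop symbol has probability at least a positive constant at every step. Du et al. (2023) use this observation to prove that softmax Transformers terminate. It follows that, for a constant $T_0$, the model stops within $T_0$ tokens with probability greater than $1/3$ on every prompt.

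If the model copies with probability $2/3$, every $x$ must then be decoded from some string of length at most $T_0$. There are only finitely many such strings, which is a contradiction.

**Softmax attention.** We use polynomial approximation of the exponential, as in Alman and Song (2023). For each head, the positions $0,\dots,n$ affect later positions only through the function

$$\Phi_x(q)=\sum_{j=0}^ne^{\langle q,k_j\rangle}(1,v_j).$$

The queries $q$, keys $k_j$, and values $v_j$ lie in a fixed ball of fixed dimension.

Let $0<\delta<1/2$. A Taylor polynomial of degree $k=O(\log(n/\delta))$ approximates $\Phi_x$ within $\delta/2$ on this ball. It has $k^{O(1)}$ coefficients, each of size $O(n)$, and each monomial is at most $C^k$ in absolute value. Rounding each coefficient to $O(k)$ bits adds an error of at most $\delta/2$. Thus a description of $(\log(n/\delta))^{O(1)}$ bits determines these functions within $\delta$, for all heads of all layers.

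Suppose that $x\ne x'$ have the same length and the same description. Append the same continuation to both, starting with $\#$. We claim that their states at all positions $i>n$ differ by $O(\delta)$, uniformly in $i$.

This holds for the embeddings. If it holds below some layer, the numerator and denominator of each head at position $i$ differ by $O(i\delta)$ between the two sequences. The denominators are at least $ci$, and the numerators are $O(i)$. The outputs therefore differ by $O(\delta)$, which proves the claim.

By (E4), or by the smoothness of softmax when $\gamma=1$, the next-token distributions differ by $O(\delta^{c})$. The laws of the first $T$ generated tokens then differ by $O(T\delta^c)$ in total variation. For a suitable $\delta=(2T)^{-O(1)}$, this is less than $1/3$. But the event of stopping within $T$ tokens and decoding to $x$ has probability at least $2/3$ under $x$, and at most $1/3$ under $x'$.

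Hence all $2^n$ inputs have distinct descriptions. This gives $n\le(\log(nT))^{O(1)}$, and so $T\ge\exp(n^c)$ for some $c>0$ and all large $n$. $\square$
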